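# The Proximal Average of Cones: How Far Moreau's Decomposition Extends

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Goebel, Lucet and Wang computed the proximal average of the indicator functions of $n$ closed convex cones that decompose a Hilbert space orthogonally. We study the scope of their formula. It holds for all weights exactly when the projectors onto the cones sum to the identity. Sets contained in such cones must make pairwise nonpositive inner products. We prove that this condition is sufficient if the dimension is at most three, or if at most two of the sets have more than one element. Six vectors in $\mathbb R^4$ show that both thresholds are sharp. In particular, Moreau's theorem holds for all $n$-tuples of mutually polar cones if and only if $n\le 2$ or the dimension is at most three. We also show that $\mathbb R^d$ has an irreducible decomposition into $n\ge2$ nonzero cones if and only if $d\ge n-1$, and we construct an irreducible conical spectral measure without atoms.

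**2020 Mathematics Subject Classification:** Primary 46C05, 52A20; Secondary 47H05, 52A41, 90C25.

**Keywords:** Convex cone, Moreau decomposition, obtuse vectors, projector, proximal average, resolution of the identity, spectral measure.

## 1 Overview

Let $K_1,\dots,K_n$ be closed convex cones in a real Hilbert space $X$, with projectors $P_1,\dots,P_n$. When is every vector the orthogonal sum of its $n$ projections? We call such a family a *resolution* of $X$. For a resolution, strictly positive weights $\lambda_i$ with sum $1$, and $\mu>0$, Bauschke, Goebel, Lucet and Wang [4, Corollary 7.3] obtained the proximal average of the indicator functions in closed form:

$$p_\mu\big((\iota_{K_1},\dots,\iota_{K_n}),\boldsymbol\lambda\big)(x)=\frac1{2\mu}\sum_i\frac{1-\lambda_i}{\lambda_i}\|P_ix\|^2\qquad(\forall x\in X).\tag{1}$$

They gave two examples: pairwise orthogonal subspaces, and a cone together with its polar [9].

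These examples invite two guesses. The first is that every resolution is an orthogonal sum of them. The second is that Moreau's theorem extends to $n$ cones, each of which is polar to the union of the others. The first guess fails already in the plane. The second is correct up to dimension three and fails in dimension four.

Our main result concerns which vectors can be prescribed in the cones of a resolution. Vectors from different cones must have a nonpositive inner product. Theorem 7.2 determines when this is the only obstruction:

> Fix $X$ and upper bounds $m_i\ge1$ on the sizes of $n$ sets. All such families of sets with pairwise nonpositive inner products extend to resolutions of $X$ if and only if $\dim X\le3$ or at most two of the $m_i$ exceed $1$.

Thus (1) covers many more families than the two examples suggest. For instance, any finite system of pairwise obtuse vectors can be placed, one vector per cone, in a resolution of its own span. The proof rests on a transformation that carries a resolution of a cone generated by such vectors through a rank-one change of the inner product.

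The paper is organized as follows. Sections 2 and 3 contain notation and auxiliary results. Section 4 shows that (1) characterizes resolutions and reviews earlier work. The two extension theorems are proved in Sections 5 and 6, and their sharpness in Section 7. In Section 8, we find the least dimension of an irreducible resolution with $n$ cones and give a continuous version.

## 2 Standing Assumptions and Notation

Throughout, $X$ is a real Hilbert space and $\mathsf q=\frac12\|\cdot\|^2$. The word *cone* means nonempty closed convex cone. For $S\subseteq X$, we write $\operatorname{cone}S$ for the smallest cone containing $S$, and

$$S^\ominus=\{x\in X\mid(\forall s\in S)\ \langle x,s\rangle\le0\}.$$

A cone is *pointed* if it contains no line, and *solid* if it has nonempty interior. We abbreviate the projector $P_{K_i}$ by $P_i$. By [4, Proposition 4.3], the proximal average of proper lower semicontinuous convex functions is

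$$p_\mu(\boldsymbol f,\boldsymbol\lambda)=\Big(\sum_i\lambda_i(f_i+\mu^{-1}\mathsf q)^*\Big)^*-\mu^{-1}\mathsf q.\tag{2}$$

We use the following terms.

- A family of sets $(S_1,\dots,S_n)$ is *obtuse* if $\langle s,s'\rangle\le0$ whenever $s\in S_i$, $s'\in S_j$ and $i\ne j$. Vectors are *pairwise obtuse* if their singletons form an obtuse family. Right angles are allowed.
- Cones $K_1,\dots,K_n$ are *mutually polar* if $K_i=\big(\bigcup_{j\ne i}K_j\big)^\ominus$ for every $i$.
- Cones $K_1,\dots,K_n$ *resolve* a cone $C$, or form a *resolution* of $C$, if $P_1+\dots+P_n=P_C$.
- A family $(S_1,\dots,S_n)$ is *extendable* if $S_i\subseteq K_i$ for every $i$, for some resolution $(K_1,\dots,K_n)$ of $X$.
- A closed subspace $V$ *reduces* a cone $K$ if $K=(K\cap V)+(K\cap V^\perp)$. A resolution of $X$ is *irreducible* if only $\{0\}$ and $X$ reduce all of its cones.

## 3 Auxiliary Results

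**Fact 3.1 (Moreau)** *Let $K$ be a cone. Then $p=P_Kx$ if and only if $p\in K$, $x-p\in K^\ominus$ and $\langle p,x-p\rangle=0$. Moreover,*

$$P_K+P_{K^\ominus}=\operatorname{Id},\qquad(\iota_K+\mathsf q)^*=\mathsf q\circ P_K,\qquad\nabla(\mathsf q\circ P_K)=P_K.$$

*Proof.* See [9] and [3]. ■

The next lemma is essentially due to Zarantonello [12]; see also [2, Section 5]. We prove it in the form needed here.

**Lemma 3.2** *Let $C$ be a cone.*

(i) *Let $(S_1,\dots,S_n)$ be an obtuse family of subsets of $C$, and set $K_i=\operatorname{cone}S_i$. If $x_i\in S_i$ are pairwise orthogonal, then $P_i(x_1+\dots+x_n)=x_i$. If every point of $C$ is such a sum, then $K_1,\dots,K_n$ resolve $C$.*

(ii) *If $K_1,\dots,K_n$ resolve $C$, then they form an obtuse family of subsets of $C$, and $P_1x,\dots,P_nx$ are pairwise orthogonal for every $x\in X$.*

*Proof.* (i): The vector $\sum_{j\ne i}x_j$ lies in $K_i^\ominus$ and is orthogonal to $x_i$, so Fact 3.1 gives the first claim. For the second, take $x\in X$, write $P_Cx=\sum_i x_i$ as in the hypothesis, and set $x_0=x-P_Cx\in C^\ominus$. The numbers $\langle x_0,x_i\rangle$ are nonpositive and sum to zero, so they vanish. Hence $x-x_i$ lies in $K_i^\ominus$ and is orthogonal to $x_i$. Thus $x_i=P_ix$.

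(ii): Taking the inner product of $\sum_iP_ix=P_Cx$ with $x$ gives

$$\sum_i\|P_ix\|^2=\|P_Cx\|^2\le\|x\|^2.\tag{3}$$

For $x\in K_i$, this forces $x\in C$ and $P_jx=0$ for $j\ne i$, that is, $x\in K_j^\ominus$. For general $x$, the cross terms in $\|\sum_iP_ix\|^2$ are therefore nonpositive. By (3), they vanish. ■

By Lemma 3.2, we may *merge* several cones of a resolution into the cone that they generate. By definition, we may also replace any one cone by a resolution of that cone.

**Lemma 3.3** *Every obtuse family is contained, member by member, in a mutually polar family. A mutually polar family is extendable only if it is itself a resolution of $X$.*

*Proof.* For $i=1,\dots,n$ in turn, replace the $i$th set by the polar of the union of the current other sets. Each step enlarges one set and preserves obtuseness. Later steps can only shrink the polar that defined the $i$th set, and by obtuseness that polar still contains it. So the final family is mutually polar. A mutually polar family has no strictly larger obtuse extension, which gives the second claim. ■

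## 4 The Scope of the Formula

**Proposition 4.1 (characterization)** *For cones $K_1,\dots,K_n$, the following are equivalent.*

(i) *They resolve $X$.*

(ii) *Formula (1) holds for all strictly positive weights and all $\mu>0$.*

(iii) *Formula (1) holds for equal weights and some $\mu>0$.*

*Proof.* (i)⇒(ii): According to [4, Corollary 7.3], formula (1) holds provided that every $x$ is the orthogonal sum of the $P_ix$, and that $P_i(\sum_jx_j)=x_i$ for all pairwise orthogonal $x_j\in K_j$. Lemma 3.2 supplies both hypotheses.

(ii)⇒(iii): Clear.

(iii)⇒(i): Set $h=\sum_i\mathsf q\circ P_i$. This function is continuous, convex, and positively homogeneous of degree two. By (2) and Fact 3.1, the proximal average with equal weights is $\mu^{-1}(nh^*-\mathsf q)$. So (1) reads

$$nh^*=\mathsf q+(n-1)h.$$

Let $m$ and $M$ be the infimum and supremum of $h/\mathsf q$ on $X\smallsetminus\{0\}$. Then

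$$\big(1+(n-1)m\big)\mathsf q\le nh^*\le\big(1+(n-1)M\big)\mathsf q,$$

and conjugation yields

$$M\big(1+(n-1)m\big)\le n\le m\big(1+(n-1)M\big).$$

Hence $M\le m$, and then $m=M=1$. Differentiating $h=\mathsf q$ gives (i). ■

**Example 4.2 (three sectors)** The planar sectors with polar angles in $[0^\circ,30^\circ]$, $[120^\circ,150^\circ]$ and $[240^\circ,270^\circ]$ form an obtuse family. The gaps between them are right angles, so they resolve $\mathbb R^2$ by Lemma 3.2(i). No line reduces any of them.

**Remark 4.3 (some history)** Sums of conical projectors are the basis of Zarantonello's nonlinear spectral theory [12]. Bauschke, Bùi and Wang [2] characterized when a sum of given projectors is a projector, and proved that for cones this property passes to partial sums. These are criteria for a given family, whereas our concern is the existence of families. For recent converses of Moreau's theorem, see [10].

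Mutual polarity is the conical case of the multi-marginal conjugacy studied by Bartz, Bauschke, Phan and Wang [1]. For general convex functions, Lim [8] showed that the corresponding maximality property holds on the line and can fail in higher dimensions. Corollary 7.3 below locates the threshold for cones.

To our knowledge, the theorems of Sections 5–8 are new, although we have not been able to compare Theorem 8.1 with the examples in [12]. No originality is claimed for Example 4.2.

## 5 Extension of Obtuse Vectors

We begin with an order property of cones generated by obtuse vectors. It is a variant of classical facts on least elements [5] and isotone projections [7].

**Lemma 5.1** *Let $v_1,\dots,v_m$ be pairwise obtuse and set $E=\operatorname{cone}\{v_1,\dots,v_m\}$. Then*

$$(\forall x\in E)(\forall z\in E^\ominus)\qquad x-P_E(x+z)\in E.$$

*Proof.* Write $x=\sum\alpha_iv_i$ and $k=P_E(x+z)=\sum\beta_iv_i$ with nonnegative coefficients. Set

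$$u=\sum(\beta_i-\alpha_i)^+v_i,\qquad u'=\sum(\alpha_i-\beta_i)^+v_i.$$

Then $k-x=u-u'$ and $\langle u,u'\rangle\le0$. The residual $r=x+z-k$ lies in $E^\ominus$ and is orthogonal to $k$. It is thus orthogonal to each $v_i$ with $\beta_i>0$, and hence to $u$. Therefore

$$\|u\|^2\le\langle u-u',u\rangle=\langle z-r,u\rangle\le0.$$

So $u=0$ and $x-k=u'\in E$. ■

The next result is the main construction. It adds a multiple of one common vector to each component of an orthogonal decomposition. In this respect it resembles the Ribaucour transformation of submanifold geometry [6], though no result of that theory is used.

**Proposition 5.2 (rank-one change of the inner product)** *Let $E$ be as in Lemma 5.1, and let $K_1,\dots,K_n$ resolve $E$. Take $a\in-E^\ominus$ with $\|a\|<1$, and define the equivalent inner product*

$$[x,y]=\langle x,y\rangle-\langle a,x\rangle\langle a,y\rangle.$$

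*Then there are cones $K_i'\supseteq K_i$ that resolve $E$ with respect to $[\cdot,\cdot]$.*

*Proof.* Polars and projectors in this proof refer to the original inner product. For $c\in X$ and $\rho\in\mathbb R$, set

$$Q(c,\rho)=2\rho+\|c\|^2-\big(1+\langle a,c\rangle\big)^2.$$

Call $(c,\rho)$ *admissible* if $c\in E$, $c-\rho a\in E^\ominus$ and $Q(c,\rho)\le0$. Define

$$S_i=\big\{k+\langle a,k\rangle c\ \big|\ k\in K_i,\ (c,\rho)\text{ admissible}\big\}.$$

The pair $(0,0)$ is admissible and $\langle a,\cdot\rangle\ge0$ on $E$, so $K_i\subseteq S_i\subseteq E$. We verify the hypotheses of Lemma 3.2(i) for $[\cdot,\cdot]$.

*Obtuseness.* Let $i\ne j$, $k\in K_i$ and $k'\in K_j$, and let $(c,\rho)$ and $(c',\rho')$ be admissible. Set $s=\langle a,k\rangle\ge0$ and $s'=\langle a,k'\rangle\ge0$. Expanding gives

$$\begin{aligned}[k+sc,\,k'+s'c']={}&\langle k,k'\rangle+s'\langle k,c'-\rho'a\rangle+s\langle k',c-\rho a\rangle\\&+\tfrac12ss'\big(Q(c,\rho)+Q(c',\rho')-[c-c',c-c']\big).\end{aligned}\tag{4}$$

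Each of the four terms is nonpositive.

*Decomposition.* Fix $x\in E$. The continuous function $\tau\mapsto\|P_E(x-\tau a)\|^2$ equals $\|x\|^2\ge[x,x]$ at $\tau=0$. At $\tau=\langle a,x\rangle\ge0$, it is at most

$$\|x-\tau a\|^2=\|x\|^2-(2-\|a\|^2)\langle a,x\rangle^2\le[x,x].$$

Hence there is $\tau\ge0$ for which $k=P_E(x-\tau a)$ and $s=\langle a,k\rangle$ satisfy

$$\|k\|^2=[x,x],\qquad\langle x,k\rangle=\|k\|^2+\tau s.\tag{5}$$

The second equality comes from Fact 3.1. Put $k_i=P_ik$, so that $k$ is the orthogonal sum of the $k_i$.

If $s=0$, then (5) gives $[x-k,x-k]=0$, and every $\langle a,k_i\rangle$ vanishes. So $x=\sum k_i$ is a decomposition of the required kind.

If $s>0$, set $c=(x-k)/s$ and $\rho=\tau/s$. Lemma 5.1, with $z=-\tau a$, gives $c\in E$. The vector $c-\rho a=(x-\tau a-k)/s$ lies in $E^\ominus$ and is orthogonal to $k$, hence to each $k_i$. By (5),

$$s^2Q(c,\rho)=2\tau s+\|x-k\|^2-\langle a,x\rangle^2=[x,x]-\|k\|^2=0.$$

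Thus $(c,\rho)$ is admissible. The vectors $k_i+\langle a,k_i\rangle c\in S_i$ sum to $k+sc=x$. They are pairwise $[\cdot,\cdot]$-orthogonal, because every term of (4) vanishes. ■

**Theorem 5.3 (obtuse vectors)** *Let $v_1,\dots,v_m\in X$ be pairwise obtuse. Then there are cones $K_i\ni v_i$ such that*

$$P_{K_1}+\dots+P_{K_m}=P_{\operatorname{cone}\{v_1,\dots,v_m\}}.$$

*Proof.* Let $G=(g_{ij})$ be the Gram matrix of the $v_i$, let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and fix $\varepsilon>0$. For $i<j$, set $b_{ij}=\sqrt{-g_{ij}}\,(e_i+e_j)$. The matrix

$$D=G+\varepsilon I+\sum_{i<j}b_{ij}b_{ij}^{\mathsf T}$$

is diagonal and positive definite. In the inner product given by $D$, the rays $\mathbb R_+e_i$ resolve $\mathbb R^m_+$.

Subtract the matrices $b_{ij}b_{ij}^{\mathsf T}$ one at a time. Each intermediate matrix $H$ is positive definite with nonpositive off-diagonal entries, so the $e_i$ are pairwise obtuse for $H$. In the step from $H$ to $H-bb^{\mathsf T}$, the vector $a=H^{-1}b$ satisfies $\langle a,x\rangle_H=b^{\mathsf T}x\ge0$ on $\mathbb R^m_+$. Also $\|a\|_H<1$, because $H-bb^{\mathsf T}$ is positive definite. Proposition 5.2 therefore applies at each step. We end with a resolution of $\mathbb R^m_+$ for $G+\varepsilon I$ whose $i$th cone contains $e_i$.

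Let $T_i^\varepsilon\colon\mathbb R^m_+\to\mathbb R^m_+$ be the restrictions of its projectors. Since $\sum_iT_i^\varepsilon\alpha=\alpha$, each $T_i^\varepsilon\alpha$ lies in the compact box $\prod_j[0,\alpha_j]$. By Tychonoff's theorem, $(T_i^\varepsilon)_i$ has a cluster point $(T_i)_i$ in the topology of pointwise convergence as $\varepsilon\to0^+$. Passing to the limit in Lemma 3.2(ii), we obtain

$$\sum_iT_i\alpha=\alpha,\qquad T_ie_i=e_i,\qquad(T_i\alpha)^{\mathsf T}G\,(T_j\alpha')\le0\quad(i\ne j),$$

with equality in the last relation when $\alpha=\alpha'$. Set $\Lambda\alpha=\sum_j\alpha_jv_j$, and apply Lemma 3.2(i) to the sets $S_i=\Lambda T_i(\mathbb R^m_+)$. ■

**Theorem 5.4 (two arbitrary sets)** *Every obtuse family of the form $(A,B,\{v_1\},\dots,\{v_m\})$ is extendable.*

*Proof.* Set $E=\operatorname{cone}\{v_1,\dots,v_m\}$ and $C=\operatorname{cone}(A\cup E)$. If $x\in E$ and $z\in\operatorname{cone}A\subseteq E^\ominus$, then Lemma 5.1 gives

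$$P_{E^\ominus}(x+z)=z+\big(x-P_E(x+z)\big)\in C.$$

Such sums $x+z$ are dense in $C$, so $P_{E^\ominus}(C)\subseteq C$. By Fact 3.1 and Lemma 3.2(i), the cones $C\cap E^\ominus$ and $E$ resolve $C$. Hence $(C\cap E^\ominus,C^\ominus,E)$ resolves $X$. Its first two cones contain $A$ and $B$, respectively. Finally, replace $E$ by the resolution from Theorem 5.3. ■

## 6 Extension in Dimension at Most Three

**Theorem 6.1 (low dimension)** *If $\dim X\le3$, then every obtuse family $(S_1,\dots,S_n)$ is extendable.*

*Proof.* We use induction on $\dim X$. The cases $\dim X=0$ and $n=1$ are trivial. By Lemma 3.3, it suffices to treat mutually polar cones $K_1,\dots,K_n$. We show that each $x\ne0$ is an orthogonal sum of vectors from these cones.

If all $P_ix$ vanished, then $x$ would lie in every $K_i^\ominus$. Mutual polarity would give $x\in K_1\cap K_1^\ominus=\{0\}$. After relabelling, we may thus assume that $w=P_1x\ne0$. Set

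$$U=K_2\cup\dots\cup K_n,\qquad C=K_1^\ominus=\operatorname{cone}U,\qquad Z=\{w\}^\perp,\qquad F=C\cap Z.$$

Then $y=x-w$ belongs to $F$.

Let $k\in K_j$ and $k'\in K_l$, with distinct $j,l\ge2$. Both vectors have a nonpositive inner product with $w$, so

$$\langle P_Zk,P_Zk'\rangle=\langle k,k'\rangle-\frac{\langle k,w\rangle\langle k',w\rangle}{\|w\|^2}\le0.$$

By induction, $Z$ has a resolution $(L_2,\dots,L_n)$ with $P_ZK_j\subseteq L_j$. We claim that

$$F\cap L_j\subseteq K_j\qquad(j\ge2).\tag{6}$$

Indeed, a vector $z\in F\cap L_j$ lies in $K_1^\ominus$, and $\langle z,k\rangle=\langle z,P_Zk\rangle\le0$ for $k\in K_l$ with $l\notin\{1,j\}$. Mutual polarity gives $z\in K_j$.

In view of (6), it remains to show that the components $y_j=P_{L_j}y$ belong to $F$. This is clear if at most one of them is nonzero. Otherwise $\dim Z=2$, and $y=y_j+y_l$ with exactly two nonzero components. Consider the open quadrant

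$$O=\{\alpha y_j+\beta y_l\mid\alpha>0,\ \beta>0\}.$$

By Lemma 3.2(i), each point of $O$ has two nonzero components, so $O$ meets no $L_r$. Since $K_r\cap Z\subseteq L_r$ for $r\ge2$, it follows that

$$O\cap U=\varnothing.\tag{7}$$

Suppose that $O\not\subseteq F$. As $y\in O\cap F$, the quadrant contains a boundary point $z\ne0$ of $F$ in the plane $Z$. Choose $h\in Z\smallsetminus\{0\}$ with $\langle h,\cdot\rangle\le0$ on $F$ and $\langle h,z\rangle=0$.

Let $U_1$ be the compact set of unit vectors in $U$. If $0\notin\operatorname{conv}U_1$, then $\mathbb R_+\operatorname{conv}U_1$ is closed and hence equals $C$. Therefore either $0$ or $z$ is a nonempty sum $\sum_r\alpha_ru_r$ with $\alpha_r>0$ and $u_r\in U_1$. Taking inner products with $w$ shows that every $u_r$ lies in $F$. Taking inner products with $h$ then shows that every $u_r$ lies in $\{w,h\}^\perp=\mathbb Rz$. Whether the sum is $0$ or $z$, some $u_r$ is a positive multiple of $z$. Thus $z\in U$, contradicting (7).

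Hence $O\subseteq F$, and $y_j,y_l\in F$ because $F$ is closed. Now $x=w+\sum_{j\ge2}y_j$ is the required orthogonal sum, and Lemma 3.2(i) completes the proof. ■

## 7 Sharpness

**Theorem 7.1 (six vectors)** *Let $e_1,\dots,e_4$ be orthonormal in $X$, and write $e_0=e_3$. For $i=1,2,3$, set*

$$r_i=e_i-e_{i-1}+e_4,\qquad S_i=\{e_i,r_i\}.$$

*Then $(S_1,S_2,S_3)$ is obtuse, but no resolution $(K_1,\dots,K_n)$ of $X$ with $n\ge3$ satisfies $S_i\subseteq K_i$ for $i=1,2,3$.*

*Proof.* For distinct $i,j\in\{1,2,3\}$, we have $\langle e_i,e_j\rangle=\langle r_i,r_j\rangle=0$ and $\langle e_j,r_i\rangle\in\{0,-1\}$. So the family is obtuse.

Suppose that such a resolution exists, and read the index $0$ as $3$. Set

$$x=e_1+e_2+e_3+e_4,\qquad s_i=2e_{i-1}+r_i=e_{i-1}+e_i+e_4\in K_{i-1}+K_i.$$

By Lemma 3.2(ii), every component of $x$ other than $P_{i-1}x$ and $P_ix$ has a nonpositive inner product with $s_i$. Hence

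$$3=\langle x,s_i\rangle\le\langle P_{i-1}x+P_ix,s_i\rangle\le\sqrt3\,\big(\|P_{i-1}x\|^2+\|P_ix\|^2\big)^{1/2}.$$

Thus $\|P_{i-1}x\|^2+\|P_ix\|^2\ge3$. Summing over $i=1,2,3$ and using (3), we obtain $9\le2\|x\|^2=8$, a contradiction. ■

Since $X$ is arbitrary in Theorem 7.1, enlarging the space does not remove the obstruction. We can now state the main result.

**Theorem 7.2 (extension)** *Let $m_1,\dots,m_n\in\{1,2,\dots,\infty\}$, where $\infty$ means no restriction. The following are equivalent.*

(i) *Every obtuse family $(S_1,\dots,S_n)$ in $X$ with $\operatorname{card}S_i\le m_i$ for all $i$ is extendable.*

(ii) *$\dim X\le3$, or at most two of the $m_i$ exceed $1$.*

*Proof.* Theorems 5.4 and 6.1 give (ii)⇒(i). If (ii) fails, place the sets of Theorem 7.1 at three indices with $m_i\ge2$, and take the other sets to be $\{0\}$. ■

The next result shows exactly how far Moreau's theorem, and with it [4, Example 7.5], extends to mutually polar cones.

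**Corollary 7.3 (mutually polar cones)** *Let $n\ge2$. The following are equivalent.*

(i) *Any $n$ mutually polar cones resolve $X$.*

(ii) *Formula (1) holds for any $n$ mutually polar cones, all strictly positive weights and all $\mu>0$.*

(iii) *$n=2$ or $\dim X\le3$.*

*Proof.* Combine Proposition 4.1, Lemma 3.3 and Theorem 7.2. ■

For two sets, extendability can be checked two vectors at a time. For three sets, no number of vectors suffices in all dimensions.

**Corollary 7.4 (no test of bounded size)** *For every $k\ge1$, there is a nonextendable obtuse triple of finite subsets of $\mathbb R^{2k+5}$ such that every subfamily with at most $k$ vectors in total is extendable.*

*Proof.* Write $\mathbb R^{2k+5}=\mathbb R^4\oplus\mathbb R^k\oplus\mathbb R^k\oplus\mathbb R$, and take $S_1,S_2,S_3\subseteq\mathbb R^4$ from Theorem 7.1. In the two copies of $\mathbb R^k$, take regular simplices centred at $0$, with vertices $g_0,\dots,g_k$ and $g_0',\dots,g_k'$. Scale them so that distinct vertices of one simplex have inner product $-1$. For $R\ge2$, set

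$$S_3'=\{e_3+Rg_l\mid0\le l\le k\}\cup\{r_3+Rg_l'\mid0\le l\le k\}.$$

The triple $(S_1,S_2,S_3')$ is obtuse. It is not extendable, because $S_3\subseteq\operatorname{conv}S_3'$.

Let $T\subseteq S_3'$ have at most $k$ elements. The simplex vertices occurring in $T$ are linearly independent. Hence the equations $\langle v,t\rangle=1$, $t\in T$, have a solution in $\mathbb R^k\oplus\mathbb R^k$ of norm $O(1/R)$. Fix $R$ so that this norm is at most $1$ for each of the finitely many $T$. Using the last coordinate, we obtain a solution $v\perp\mathbb R^4$ with $\|v\|=1$. For distinct $t,t'\in T$,

$$\langle v,t-v\rangle=0,\qquad\langle t-v,t'-v\rangle=\langle t,t'\rangle-1\le0.$$

So $S_1$, $S_2$, $\{v\}$ and the singletons $\{t-v\}$ form an obtuse family. Extend it by Theorem 5.4 and merge all cones but the first two. The merged cone contains $T$. ■

## 8 Irreducible Resolutions and Spectral Measures

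We now construct explicit resolutions that do not split into smaller ones. Let $(\Omega,\Sigma,\nu)$ be a probability space and set

$$X=\Big\{x\in L^2(\nu)\ \Big|\ \int x\,d\nu=0\Big\}.$$

For $x\in X\smallsetminus\{0\}$, the function $s\mapsto\|(x+s)^-\|$ is continuous and nonincreasing on $[0,+\infty[$, and it is positive at $0$. It therefore has a unique fixed point $\sigma_x>0$. Set

$$t_x=(x+\sigma_x)^+,\qquad w_x=(x+\sigma_x)^-.$$

Then $\|w_x\|=\sigma_x$ and $\int t_x\,d\nu=\sigma_x+\int w_x\,d\nu>0$. For $A\in\Sigma$, define $T_A0=0$ and

$$T_Ax=t_x1_A-\theta_x(A)\,(w_x+\sigma_x),\qquad\text{where}\quad\theta_x(A)=\frac{\int_At_x\,d\nu}{\int_\Omega t_x\,d\nu}.\tag{8}$$

**Theorem 8.1 (an irreducible conical spectral measure)** *Each $T_A$ is the projector onto a cone $K_A\subseteq X$, and the following hold.*

(i) *$T_\Omega=\operatorname{Id}$, $T_AT_B=T_{A\cap B}$, and $A\mapsto T_Ax$ is countably additive for each $x$. In particular, every finite measurable partition of $\Omega$ gives a resolution of $X$.*

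(ii) *$\|T_Ax\|^2=\int_At_x^2\,d\nu$ for $x\ne0$.*

(iii) *If $0<\nu(A)<1$, then $K_A$ is pointed and its span is dense in $X$.*

(iv) *If $0<\nu(A)<1$ and $\dim X\ge3$, then only $\{0\}$ and $X$ reduce $K_A$.*

*Proof.* The function $t_x1_A-\theta_x(A)w_x$ has mean $\theta_x(A)\sigma_x$, and $T_Ax$ is obtained by subtracting this mean. So $T_Ax\in X$. Since $t_xw_x=0$ and $\|w_x\|=\sigma_x$, this also proves (ii).

Let $A$ and $B$ be disjoint, let $x,y\ne0$, and write $\theta=\theta_x(A)$ and $\theta'=\theta_y(B)$. Then

$$\langle T_Ax,T_By\rangle=-\theta'\langle t_x1_A,w_y\rangle-\theta\langle w_x,t_y1_B\rangle-\theta\theta'\big(\sigma_x\sigma_y-\langle w_x,w_y\rangle\big).\tag{9}$$

All three terms are nonpositive, the last by the Cauchy–Schwarz inequality, and they vanish when $x=y$. Also $T_A+T_{A^c}=\operatorname{Id}$, where $A^c=\Omega\smallsetminus A$. Applying Lemma 3.2(i) to the ranges of these two maps shows that $T_A$ is the projector onto a cone $K_A$. By Fact 3.1, $K_A^\ominus=K_{A^c}$.

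(i): Countable additivity and $T_\Omega=\operatorname{Id}$ are immediate from (8). If $y=T_Bx\ne0$, then $y+\theta_x(B)\sigma_x=t_x1_B-\theta_x(B)w_x$. Uniqueness of the fixed point gives

$$\sigma_y=\theta_x(B)\sigma_x,\qquad t_y=t_x1_B,\qquad w_y=\theta_x(B)w_x.$$

Substituting in (8) yields $T_Ay=T_{A\cap B}x$. If $T_Bx=0$, then $T_{A\cap B}x=0$ by (ii).

(iii): By (8), every nonzero element of $K_A$ is strictly negative almost everywhere on $A^c$. Hence $K_A$ is pointed, and so is $K_{A^c}$. The subspace $K_A^\perp$ lies in $K_{A^c}$ and is therefore $\{0\}$.

(iv): Suppose that $V$ reduces $K_A$ and that $V$ and $V^\perp$ are both nonzero. Both subspaces are invariant under $T_A$ and $T_{A^c}$. Interchanging them if necessary, assume $\dim V\ge2$.

The set $V\smallsetminus\{0\}$ is connected. The closed cones $K_A$ and $K_{A^c}$ meet only at $0$, and neither contains $V$, by (iii). So some $x\in V$ lies in neither cone, which means $\theta_x(A)>0$ and $\theta_x(A^c)>0$.

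Take $y\in V^\perp\smallsetminus\{0\}$ and choose $B\in\{A,A^c\}$ with $\theta_y(B)>0$. Since $T_{B^c}x\in V$ and $T_By\in V^\perp$, equation (9) forces $\langle w_x,w_y\rangle=\sigma_x\sigma_y$. Thus $w_y$ is a positive multiple of $w_x$. The same argument applies to $w_{-y}$. But $w_y$ is supported in $\{y<0\}$ and $w_{-y}$ in $\{y>0\}$, a contradiction. ■

For Lebesgue measure on $[0,1]$, Theorem 8.1 gives a measure with values in the conical projectors that has no atoms and no nontrivial reducing subspace.

**Example 8.2** Let $A_1,\dots,A_n$ partition $\Omega$ into sets of positive measure. Proposition 4.1 and Theorem 8.1(ii) give, for $x\ne0$ and strictly positive weights,

$$p_\mu\big((\iota_{K_{A_1}},\dots,\iota_{K_{A_n}}),\boldsymbol\lambda\big)(x)=\frac1{2\mu}\sum_i\frac{1-\lambda_i}{\lambda_i}\int_{A_i}\big((x+\sigma_x)^+\big)^2\,d\nu.$$

For $n\ge3$, this family is not contained in any orthogonal sum of resolutions with at most two nonzero cones each, even in a larger Hilbert space. Indeed, each summand would be orthogonal to some $K_{A_i}$, and hence to $X$ by Theorem 8.1(iii). So this example cannot be obtained from the two examples in [4] by taking orthogonal sums and intersecting with a subspace.

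We conclude with the sharp lower bound on the dimension. Its proof adapts the classical argument bounding the number of pairwise obtuse vectors; see [11].

**Theorem 8.3 (dimension)** *Let $d\ge1$ and $n\ge2$. The following are equivalent.*

(i) *$\mathbb R^d$ has an irreducible resolution with $n$ nonzero cones.*

(ii) *$\mathbb R^d$ has a resolution with $n$ solid cones.*

(iii) *$d\ge n-1$.*

*If $d=n-1$, there is an irreducible resolution with $n$ congruent solid cones.*

*Proof.* Assume (iii). For $d=1$, take the two half-lines. For $d=2$, take Example 4.2, merging two sectors if $n=2$. For $d\ge3$, let $\nu$ be uniform on $d+1$ points, and partition these points into $n$ nonempty blocks. By Theorem 8.1, the resulting resolution is irreducible and each of its cones spans $X\cong\mathbb R^d$, so each is solid. If $n=d+1$, permutations of the points show that the cones are congruent.

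Now suppose that $n\ge d+2$ and that nonzero cones $K_1,\dots,K_n$ resolve $\mathbb R^d$. Choose a nonzero $v_i$ in the relative interior of each $K_i$. There is $\alpha\in\mathbb R^n\smallsetminus\{0\}$ with $\sum\alpha_i=0$ and $\sum\alpha_iv_i=0$. The set $I=\{i\mid\alpha_i>0\}$ and its complement are nonempty, and

$$u:=\sum_{i\in I}\alpha_iv_i=\sum_{j\notin I}|\alpha_j|v_j.$$

Obtuseness gives $\|u\|^2\le0$, so $u=0$.

Let $x\in K_j$ with $j\notin I$. The terms of $\sum_{i\in I}\alpha_i\langle v_i,x\rangle=0$ are nonpositive, so they vanish. For $i\in I$, the functional $\langle\cdot,x\rangle$ thus attains its maximum over $K_i$ at a relative interior point, and hence vanishes on $K_i$.

Consequently, $V=\operatorname{span}\bigcup_{i\in I}K_i$ is a nonzero proper subspace, and each cone lies in $V$ or in $V^\perp$. The resolution is reducible, and none of its cones is solid. ■

## References

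[1] S. Bartz, H. H. Bauschke, H. M. Phan, and X. Wang, "Multi-marginal maximal monotonicity and convex analysis", *Mathematical Programming*, vol. 185, pp. 385–408, 2021.

[2] H. H. Bauschke, M. N. Bùi, and X. Wang, "On sums and convex combinations of projectors onto convex sets", *Journal of Approximation Theory*, vol. 242, pp. 31–57, 2019.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces* (second edition), Springer, 2017.

[4] H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, "The proximal average: basic theory", *SIAM Journal on Optimization*, vol. 19, pp. 766–785, 2008.

[5] R. W. Cottle and A. F. Veinott, Jr., "Polyhedral sets having a least element", *Mathematical Programming*, vol. 3, pp. 238–249, 1972.

[6] M. Dajczer and R. Tojeiro, "An extension of the classical Ribaucour transformation", *Proceedings of the London Mathematical Society*, vol. 85, pp. 211–232, 2002.

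[7] G. Isac and A. B. Németh, "Monotonicity of metric projections onto positive cones of ordered Euclidean spaces", *Archiv der Mathematik*, vol. 46, pp. 568–576, 1986.

[8] T. Lim, "Maximal monotonicity and cyclic involutivity of multiconjugate convex functions", *SIAM Journal on Optimization*, vol. 33, 2023.

[9] J. J. Moreau, "Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires", *Comptes Rendus de l'Académie des Sciences*, vol. 255, pp. 238–240, 1962.

[10] A. B. Németh and S. Z. Németh, "Converses of Moreau's decomposition theorem", arXiv:2610.22106, 2026.

[11] R. A. Rankin, "The closest packing of spherical caps in $n$ dimensions", *Proceedings of the Glasgow Mathematical Association*, vol. 2, pp. 139–144, 1955.

[12] E. H. Zarantonello, "Projections on convex sets in Hilbert space and spectral theory", in *Contributions to Nonlinear Functional Analysis*, Academic Press, pp. 237–424, 1971.
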